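\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Hilbert-space methods are complete\\ for on-line regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study on-line prediction of bounded real labels under the square loss,
for arbitrary data sequences. It is known that one can compete with all
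prediction rules in a reproducing kernel Hilbert space (RKHS), and that
this gives universal consistency. We prove that, conversely, whatever can
be learned on-line can be learned by Hilbert-space methods. If some
algorithm has regret $o(N)$ against a benchmark class, then so does an
algorithm that sorts the objects into cells, without looking at the labels,
and predicts the average label in the current cell. We also bound, from
both sides, the number of rounds needed by algorithms that are linear in
the labels. The upper bound is essentially the number needed by the best
algorithm times a Kolmogorov dimension of the class, and this product
cannot be avoided. Finally, for every on-line algorithm there is one fixed
bounded kernel whose RKHS uniformly approximates every rule against which
that algorithm has regret $o(N)$. In particular, a compact space admits
universal consistency with data-independent rates if and only if it carries
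a universal RKHS with a bounded kernel.
\end{abstract}

\section{Introduction}

Much of non-parametric statistics is about estimators that are linear in
the labels. Stone's theorem on universal consistency \cite{stone} concerns
weighted averages whose weights are computed from the objects alone, and
histograms, nearest neighbours, splines and kernel ridge regression all
have this form. Competitive on-line learning, in which the data need not be
random, has developed differently. Its general-purpose algorithms, such as
Littlestone's \cite{littlestone}, exponential weights and mirror descent,
use the labels in a highly non-linear way.

Vovk \cite{vovk} defined universal consistency for individual sequences and
achieved it by competing with a universal RKHS. He showed that some
restriction on the prediction rules is needed, since threshold functions
cannot be learned on-line. He also suggested that Hilbert-space methods
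stop short of the larger benchmark classes, and for these he went on to
develop Banach-space methods \cite{wild}. Many lower bounds for kernel
methods point in the same direction. This leaves a basic question. Is there
anything that can be learned on-line, but not by Hilbert-space methods?

We show that there is not. The answer takes two forms, because the regret
bound may or may not be required to be uniform over the benchmark class.
For uniform bounds the kernel has to be built on-line from the unlabeled
objects. Theorem~\ref{thm:cells} shows that then even the kernel of a
partition suffices: to any given accuracy, every learnable problem reduces
on-line to a problem with a finite object space. Theorem~\ref{thm:rates}
says how much speed is lost by being linear in the labels. If the bound may
depend on the rule, as in \cite{vovk}, one fixed kernel suffices. By
Theorem~\ref{thm:kernel}, Vovk's algorithm with a suitable kernel learns
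every rule that any given algorithm learns.

The theorems are stated in \S\ref{sec:main}, together with their
consequences for universal consistency. In \S\ref{sec:stat} we relate them
to statistical estimation, and \S\ref{sec:examples} gives examples, two of
which mark their limits. Earlier work is discussed in
\S\ref{sec:comparisons}. The proofs occupy
\S\S\ref{sec:proof1}--\ref{sec:proof4}, and \S\ref{sec:algorithm} spells
out the algorithm behind Theorem~\ref{thm:rates}.

Two techniques are involved. The first runs a given algorithm on imaginary
labels, which turns it into a supply of features that do not depend on the
real labels; a kernel is then formed by reweighting these features. The
second is a transfinite decomposition borrowed from the theory of weakly
compact sets.

\section{Main results}\label{sec:main}

We use the protocol of \cite{vovk}, with the labels scaled to $[-1,1]$. The
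object space $\X$ is an arbitrary non-empty set.
\begin{tabbing}
\quad\=\quad\=\kill
\>FOR $n=1,2,\dots$:\\
\>\>Reality reveals an object $x_n\in\X$.\\
\>\>Predictor outputs $\mu_n\in\R$.\\
\>\>Reality reveals a label $y_n\in[-1,1]$.\\
\>END FOR.
\end{tabbing}
An \emph{algorithm} is a strategy for Predictor; computational cost is
ignored throughout. A \emph{rule} is a function $D:\X\to[-1,1]$, and a
\emph{class} is a non-empty set of rules. The regret of an algorithm $A$
against $D$ is
\[
  R_N(A,D):=\sup\sum_{n=1}^N\bigl((y_n-\mu_n)^2-(y_n-D(x_n))^2\bigr),
\]
the supremum being over Reality's moves. We say that $A$ \emph{learns} $D$
if $R_N(A,D)=o(N)$, and that $A$ learns a class $\CC$ \emph{uniformly} if
$\sup_{D\in\CC}R_N(A,D)=o(N)$. The letters $c$ and $C$ denote positive
absolute constants.

\subsection*{Hilbert-space methods}

For an RKHS $\FF$ on $\X$ with kernel $\kk$, put
$\cc_\FF:=\sup_x\kk(x,x)^{1/2}$. Theorem~1 of \cite{vovk} provides an
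algorithm $A_\FF$, with predictions in $[-1,1]$, whose loss over $N$ rounds
exceeds that of any $f\in\FF$ by at most
$2(\cc_\FF^2+1)^{1/2}(\|f\|_\FF+1)\sqrt N$. If $\cc_\FF\le1$, it follows
that
\begin{equation}\label{eq:vovk}
  R_N(A_\FF,D)\le 5N\|D-f\|_\infty+3\bigl(\|f\|_\FF+1\bigr)\sqrt N
\end{equation}
for every rule $D$ and every $f\in\FF$. So $A_\FF$ learns all rules in the
uniform closure of $\FF$.

To cover kernels that are built from the objects as they arrive, we call an
algorithm \emph{linear} if its predictions have Stone's form
\[
  \mu_n=\sum_{i<n}W_{ni}(x_1,\dots,x_n)\,y_i .
\]
The simplest linear algorithms come from partitions. A \emph{sorting
strategy} assigns to round $n$ a \emph{cell} $c_n\in\{1,2,\dots\}$, which
depends only on $x_1,\dots,x_n$. The corresponding \emph{averaging
algorithm} predicts the mean of the past labels in the cell $c_n$, or $0$
if there are none. This is least squares with the kernel
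$\one[c_n=c_{n'}]$.

\subsection*{Main theorems}

A sorting strategy is \emph{$\epsilon$-accurate for $\CC$ over $N$ rounds}
if, for all $x_1,\dots,x_N$ and every $D\in\CC$, some function $g$ from the
cells to $[-1,1]$ satisfies
\[
  \sum_{n=1}^N|D(x_n)-g(c_n)|\le\epsilon N .
\]

\begin{theorem}\label{thm:cells}
For a class $\CC$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some algorithm learns $\CC$ uniformly.
\item[(b)] For every $\epsilon>0$ there is $J<\infty$ such that, for every
$N$, some sorting strategy with $J$ cells is $\epsilon$-accurate for $\CC$
over $N$ rounds.
\item[(c)] Some averaging algorithm learns $\CC$ uniformly.
\end{enumerate}
\end{theorem}

Condition (b) mentions neither labels nor losses. Each object is placed
irrevocably on arrival, and the same cells serve all rules in the class at
once. The number $J$ may be very large, and better rates are obtained by
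allowing all linear algorithms.

Let $\sN(\epsilon)$ be the least $N\ge1$ for which some algorithm $A$
satisfies $\sup_{D\in\CC}R_N(A,D)\le\epsilon N$. Define $\sL(\epsilon)$ in
the same way, with $A$ required to be linear. The \emph{Kolmogorov
dimension} $\sW(\epsilon)$ is the least integer $w\ge1$ with the following
property: for every finitely supported probability measure $P$ on $\X$
there is a subspace $U\subseteq L^2(P)$ with $\dim U\le w$ and
\[
  \min_{u\in U}\|D-u\|_{L^2(P)}^2\le\epsilon\qquad\text{for all }D\in\CC .
\]
All three quantities may be infinite.

\begin{theorem}\label{thm:rates}
For every class $\CC$ and every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:rates}
  \max\Bigl(\sN(\epsilon),\tfrac12\sW(2\epsilon)\Bigr)
  \le\sL(\epsilon)\le CH\ln^2(2H),
  \qquad
  H:=\frac{\sN(c\epsilon^2)\,\sW(c\epsilon^2)}{\epsilon^4}.
\end{equation}
Moreover,
\begin{equation}\label{eq:exp}
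  \sW(\epsilon)\le(2m/\epsilon)^{Cm},\qquad m:=\sN(c\epsilon).
\end{equation}
\end{theorem}

Thus, up to polynomial losses in the accuracy and in the number of rounds,
Kolmogorov dimension is the only obstacle to linear prediction, and its
cost is at most exponential. The theorem does not determine the exponent of
$\epsilon$ for a given class. For fixed $\epsilon$, however, an example in
\S\ref{sec:examples} attains the upper bound in \eqref{eq:rates} up to the
logarithmic factor.

We now turn to fixed kernels. Let $G$ be a set of bounded functions on
$\X$. An \emph{$\epsilon$-ladder of length $\ell$} in $G$ consists of
$g_1,\dots,g_\ell\in G$ and $x_1,\dots,x_\ell\in\X$ such that
\[
  |g_i(x_j)-g_j(x_i)|>\epsilon\qquad\text{whenever }i<j .
\]
Threshold functions on an interval are the basic example. We call $G$
\emph{$\epsilon$-stable} if the lengths of its $\epsilon$-ladders are
bounded. We call it \emph{$\sigma$-stable} if, for each $\epsilon>0$, it is
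a countable union of $\epsilon$-stable sets.

\begin{theorem}\label{thm:kernel}
For a class $\CC$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some algorithm learns every rule in $\CC$.
\item[(b)] $\CC$ is $\sigma$-stable.
\item[(c)] $\CC$ lies in the uniform closure of an RKHS $\FF$ on $\X$ with
$\cc_\FF\le1$.
\end{enumerate}
In (c) one can choose $\FF$ to contain every rule in $\CC$ that takes
finitely many values.
\end{theorem}

Taking for $\CC$ all rules learned by a given algorithm $A$, we obtain an
RKHS $\FF$ such that $A_\FF$ learns everything $A$ does. The theorem is
easy if $\CC$ is separable in the uniform norm. Its substance lies in
classes such as the indicators of all algebraic curves.

The last assertion has a consequence for classification. Every
$\{-1,1\}$-valued class of finite Littlestone dimension satisfies (b),
since a long ladder lets Reality force many mistakes by binary search (see
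\S\ref{sec:proof3}). Such a class therefore lies in an RKHS with
$\cc_\FF\le1$, and the kernel Perceptron makes at most $\|D\|_\FF^2$
mistakes on any sequence labeled by a member $D$.

\subsection*{Universal consistency}

Let $\X$ be a topological space. In \cite{vovk} an RKHS is called
\emph{universal} if, on each compact subset of $\X$, it uniformly
approximates every continuous function. An algorithm is called
\emph{universally consistent} if
\begin{equation}\label{eq:uc}
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^N
  \bigl((y_n-\mu_n)^2-(y_n-D(x_n))^2\bigr)\le0
\end{equation}
whenever $D$ is continuous and the objects stay in a compact set.
Truncating $D$ to $[-1,1]$ cannot increase its loss, so only rules need to
be considered.

By \eqref{eq:vovk}, a universal RKHS with a bounded kernel on a compact
space yields \eqref{eq:uc} at a rate that depends on $D$ but not on the
data. Such rates are possible only when an RKHS of this kind exists.

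\begin{corollary}\label{cor:compact}
For a compact Hausdorff space $\X$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some algorithm learns every continuous rule.
\item[(b)] There is a universal RKHS $\FF$ on $\X$ with $\cc_\FF\le1$.
\item[(c)] $\X$ is homeomorphic to a subset of a Hilbert space with its
weak topology.
\end{enumerate}
\end{corollary}

The spaces in (c) are known as uniform Eberlein compacta \cite{bs}. They
include all compact metric spaces and many non-metrizable ones. The
corollary is proved at the end of \S\ref{sec:proof3}. If the rate in
\eqref{eq:uc} may depend on the data, we have no topological description of
the admissible spaces, but averaging is again enough.

\begin{theorem}\label{thm:stone}
If a topological space admits a universally consistent algorithm, then it
admits a universally consistent averaging algorithm.
\end{theorem}

\section{Implications for the statistical theory}\label{sec:stat}

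The dimension $\sW$ already limits linear estimators in the most benign
statistical setting. Let $P$ be finitely supported, draw $x_1,\dots,x_N$
independently from $P$, and let $y_n:=D(x_n)$. A \emph{linear estimator} is
$\hat D=\sum_{n=1}^Ny_nh_n$, where the functions $h_n$ may depend on $P$
and on $x_1,\dots,x_N$. Let $\sS(\epsilon)$ be the least $N\ge1$ such that,
for every $P$, some linear estimator satisfies
$\E\|\hat D-D\|^2_{L^2(P)}\le\epsilon$ for all $D\in\CC$.

\begin{lemma}\label{lem:lower}
$\frac12\sW(2\epsilon)\le\sS(\epsilon)\le\sL(\epsilon)$.
\end{lemma}

\begin{proof}
Take a linear algorithm with regret at most $\epsilon N$ over $N$ rounds,
and let $H_n(x)$ be its prediction on round $n$ if the object is $x$. The
estimator $\hat D:=\frac1N\sum_nH_n$ is linear, and by convexity
\[
  \E\|\hat D-D\|^2_{L^2(P)}\le\frac1N\sum_{n=1}^N\E(\mu_n-y_n)^2\le\epsilon .
\]
This proves the second inequality.

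For the first, take a linear estimator as in the definition of
$\sS(\epsilon)$. Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto
the span of $h_1,\dots,h_N$, and let $\bar\Pi:=\E\Pi$. Then
$0\preceq\bar\Pi\preceq I$ and $\tr\bar\Pi\le N$. Also
$\langle D,(I-\bar\Pi)D\rangle\le\epsilon$ for all $D\in\CC$. The
eigenvectors of $\bar\Pi$ with eigenvalues above $1/2$ span a space $U$ of
dimension at most $2N$. The projection onto $U^\perp$ is dominated by
$2(I-\bar\Pi)$, so each $D\in\CC$ is at squared distance at most
$2\epsilon$ from $U$.
\end{proof}

Together with Theorem~\ref{thm:rates}, the lemma gives the following.

\begin{corollary}
$\sL(\epsilon)$ is bounded by a polynomial in $1/\epsilon$ if and only if
both $\sN(\epsilon)$ and $\sS(\epsilon)$ are.
\end{corollary}

In other words, suppose that a class is learned at a polynomial rate by
some on-line algorithm, and also by some linear estimator from noiseless
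random data. Then a linear algorithm learns it at a polynomial rate from
arbitrary data.

\section{Examples of benchmark classes}\label{sec:examples}

\subsection*{Rough functions}

The classes that prompted the question in \cite{vovk} consist of functions
as rough as Brownian paths. For them the kernel can be written down. On
$\X=[0,1)$ let
\[
  \kk(x,x'):=\sum_{j\ge0}
  \frac{\one\bigl[\lfloor2^jx\rfloor=\lfloor2^jx'\rfloor\bigr]}{(j+1)(j+2)},
\]
so that $\cc_\FF=1$. For a rule $D$ with modulus of continuity $\omega$,
put $D_k(x):=D(2^{-k}\lfloor2^kx\rfloor)$. Then
$\|D-D_k\|_\infty\le\omega(2^{-k})$. Writing $D_k$ as a telescoping sum
gives
\[
  \|D_k\|_\FF^2\le2+\sum_{j=1}^k(j+1)(j+2)\,2^j\omega(2^{-j})^2 .
\]
Apply \eqref{eq:vovk} with $k:=\lceil\log_2N\rceil$. The regret is
$O(N^{1-h}\ln N)$ if $D$ is H\"older of order $h<1/2$. By L\'evy's modulus
of continuity, it is $O(\sqrt N\ln^2N)$ for almost every Brownian path
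truncated to $[-1,1]$. Similar rates for kernel methods appear in
\cite{zggr}.

\subsection*{Thresholds times coordinates}

Let $k$ be a power of $2$, let $d\ge\max(1,\log_2k)$, and let
$\X:=\{-1,1\}^k\times\{1,\dots,2^d-1\}$. Consider the $k2^d$ rules
\[
  D_{i,\tau}(s,t):=s_i\sign(t-\tau),\qquad
  1\le i\le k,\quad\tau\in\{\tfrac12,\tfrac32,\dots,2^d-\tfrac12\}.
\]
The Aggregating Algorithm has regret at most $2\ln M$ against any $M$
experts \cite{competitive}, so $\sN(\epsilon)=O(d/\epsilon)$. Under any
$P$, there are $O(1/\epsilon)$ thresholds that approximate all the others
with squared error at most $\epsilon$, so $\sW(\epsilon)=O(k/\epsilon)$.

On the other hand, $\sL(\epsilon)>dk$ for every $\epsilon<1$. To see this,
let Reality draw $i$ and $\tau$ uniformly and label the objects by
$D_{i,\tau}$. She plays $d$ phases of $k$ rounds each. Within a phase, $t$
is fixed and bisects the values of $\tau$ left possible by the earlier
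phases, while $s$ runs through the rows of a Hadamard matrix. Given
$x_1,\dots,x_n$, the label $y_n$ is orthogonal to every earlier label. For
earlier phases this holds because $\sign(t-\tau)$ is a fresh random sign,
and for the current phase because the rows are orthogonal. Hence every
linear algorithm has $\E(y_n-\mu_n)^2\ge1$ for all $n\le dk$.

So the product in \eqref{eq:rates} cannot be replaced by a sum. The case
$d=\log_2k$ shows that $\sL$ can be exponential in $\sN$.

\subsection*{Algebraic sets}

Let $\mathbb K$ be a field, and consider the indicators of the zero sets of
polynomials of a given degree on $\mathbb K^k$. By Ramsey's theorem, a long
ladder of such indicators gives many polynomials $p_i$ and points $z_j$ for
which $(p_i(z_j))$ is triangular with non-zero diagonal. These polynomials
are linearly independent, so the ladders have bounded length. By
Theorem~\ref{thm:kernel}, one RKHS on $\mathbb K^k$ with a bounded kernel
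contains the indicators of the zero sets of all polynomials.

Lines already show the limits of Theorem~\ref{thm:kernel}. Let $\mathbb K$
be the field of formal Laurent series over the algebraic closure
$\overline{\mathbb F}_2$; it is a complete separable ultrametric space. Let
$D_{a,b}$ be the indicator of the line $\{(u,v):v=au+b\}$ in
$\X:=\mathbb K^2$. Two points determine a line, so $O(N^2)$ experts can
reproduce all these rules on $N$ rounds, and the class is uniformly
learnable.

\begin{proposition}\label{prop:lines}
Suppose that $\cc_\FF\le1$ and that all $D_{a,b}$ lie in the uniform
closure of $\FF$. Then no ball of $\FF$ comes within $1/4$ of every
$D_{a,b}$, and the kernel of $\FF$ is not Borel.
\end{proposition}

\begin{proof}
Let $L_r$ be the set of pairs $(a,b)$ such that
\begin{equation}\label{eq:Lr}
  \sum_i\alpha_iD_{a,b}(x_i)\le
  r\Bigl(\sum_{i,j}\alpha_i\alpha_j\kk(x_i,x_j)\Bigr)^{1/2}
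  +\frac14\sum_i|\alpha_i|
\end{equation}
for all finite families of $x_i\in\X$ and $\alpha_i\in\R$. It contains
$(a,b)$ whenever $D_{a,b}$ is within $1/4$ of the ball of radius $r$. In
particular, $L_1,L_2,\dots$ cover $\mathbb K^2$.

Suppose that $L_r\supseteq(a_0,b_0)+\lambda\mathbb F_q^2$, where
$\lambda\ne0$ and $q$ is a power of $2$. The point
$(u,a_0u+b_0+\lambda v)$ lies on the line with parameters
$(a_0+\lambda a,b_0+\lambda b)$ exactly when $v=au+b$. For
$a,b,u,v\in\mathbb F_q$, the $q^2\times q^2$ matrix with entries
$\one[v=au+b]-1/q$ has operator norm $\sqrt q$. Use its rows as the
coefficients in \eqref{eq:Lr}. For each row, the first term on the right
must be at least $(q-1)/2$. Squaring and summing over the rows gives
$q^2(q-1)^2/4\le r^2q\cdot q^2$, which fails for large $q$. So no $L_r$
contains a set $(a_0,b_0)+\lambda\overline{\mathbb F}_2^{\,2}$, and the
first claim follows.

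If $\kk$ were Borel, each $L_r$ would be co-analytic and so would have the
Baire property. Some $L_r$ would then be comeagre in a ball. For small
$\lambda$ this ball is invariant under translation by the countable group
$\lambda\overline{\mathbb F}_2^{\,2}$. Hence $L_r$ would contain a whole
coset of this group, which we have just ruled out.
\end{proof}

Thus a fixed kernel cannot always give uniform bounds in \eqref{eq:vovk},
and the kernel of Theorem~\ref{thm:kernel} cannot always be Borel.

\section{Some comparisons}\label{sec:comparisons}

Uniform on-line learnability was characterized by Littlestone
\cite{littlestone} and by Ben-David, P\'al and Shalev-Shwartz \cite{bps}
for classification, and by Rakhlin, Sridharan and Tewari \cite{rst} for
real-valued rules. Srebro, Sridharan and Tewari \cite{sst} showed that
mirror descent is universal for convex problems. The algorithms in these
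papers are not linear in the labels. Our Lemma~\ref{lem:experts} is the
expert construction of \cite{bps,rst}. Covers whose size does not depend on
the horizon were obtained in fractional form by Alon et al.\ \cite{alon}
and by Block, Dagan and Rakhlin \cite{bdr}. Theorem~\ref{thm:cells} needs
an ordinary cover, which Lemma~\ref{lem:finite} supplies by means of the
$\epsilon$-net argument of Haussler and Welzl \cite{hw}.

When all objects are known in advance, partitions like those of
Theorem~\ref{thm:cells} are familiar for classes of finite VC dimension
\cite{cw,ls}. The reweighting in \S\ref{sec:proof2} follows an idea of
Chazelle and Welzl \cite{cw}. We are not aware of earlier on-line
counterparts of Theorems~\ref{thm:cells} and~\ref{thm:rates}.

Lower bounds for kernel methods \cite{bes,wv,kms}, and the recent one for
Banach spaces \cite{almw}, concern the margin, dimension or sample size
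needed for a whole class. They are consistent with our results.
Lemma~\ref{lem:lower} is a dimension argument of the kind used in
\cite{wv,kms}, and the first half of Proposition~\ref{prop:lines} is the
standard spectral argument (cf.\ \cite{forster}). The new part of
\eqref{eq:rates} is the upper bound.

For binary classes, Lu \cite{lu} showed that rule-dependent mistake bounds
are possible exactly for countable unions of classes of finite Littlestone
dimension. The equivalence of (a) and (b) in Theorem~\ref{thm:kernel} is
the analogue of this for regression. The passage from (b) to (c) uses the
method of Amir and Lindenstrauss \cite{al}, as developed by Fabian,
Godefroy and Zizler \cite{fgz}, and an averaging argument going back to
Pt\'ak \cite{ptak}. Its functional-analytic core, Lemma~\ref{lem:sparse},
is a close relative of the descriptions of subspaces of Hilbert-generated
spaces by Raja \cite{raja} and by Grelier and Raja \cite{gr}. We prove it
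directly, since our hypothesis involves only point evaluations, but the
contribution here is the connection with prediction. Universal RKHS on
compact metric spaces were constructed in \cite{statements}.

\section{Proof of Theorem~\ref{thm:cells}}\label{sec:proof1}

By an \emph{expert} we mean a strategy that outputs on round $n$ a number
$e_n\in[-1,1]$ depending only on $x_1,\dots,x_n$. Experts never see the
labels.

\subsection*{Imaginary labels}

Fix $\delta\in(0,1]$ with $1/\delta$ an integer, and suppose that
$m:=\sN(\delta^2/2)$ is finite. Let $A$ have regret at most $\delta^2m/2$
against $\CC$ over $m$ rounds. After truncation, its predictions lie in
$[-1,1]$. Write $H_\sigma(x)$ for its prediction for the object $x$ after
the finite sequence of examples $\sigma$. Let $Q\subseteq[-1,1]$ be a set
of $4/\delta$ points that is within $\delta/4$ of every point of $[-1,1]$.

Call $\sigma$ a \emph{$D$-chain} if each of its examples $(x,y)$ satisfies
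\[
  |y-D(x)|\le\delta/4,\qquad|H_{\sigma'}(x)-D(x)|>\delta,
\]
where $\sigma'$ is the part of $\sigma$ preceding that example. On each
example of a $D$-chain, the loss of $A$ exceeds that of $D$ by more than
$(3\delta/4)^2-(\delta/4)^2=\delta^2/2$. Hence, for $D\in\CC$, every
$D$-chain has fewer than $m$ examples.

\begin{lemma}\label{lem:experts}
For every $N$ there is a set of at most $(4N/\delta)^m$ experts such that,
for all $x_1,\dots,x_N$ and all $D\in\CC$, one of them satisfies
$|e_n-D(x_n)|\le\delta$ for all $n\le N$.
\end{lemma}

\begin{proof}
An expert is specified by a list of fewer than $m$ rounds, each with a
label from $Q$. It keeps a sequence $\sigma$, initially empty. On a listed
round $n$ with label $y$, it outputs $y$ and appends $(x_n,y)$ to $\sigma$.
On any other round it outputs $H_\sigma(x_n)$.

Given $D$ and the objects, go through the rounds in order. List round $n$
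if $|H_\sigma(x_n)-D(x_n)|>\delta$, with a label within $\delta/4$ of
$D(x_n)$. Then $\sigma$ is always a $D$-chain, so fewer than $m$ rounds are
listed.
\end{proof}

\subsection*{Removing the horizon}

\begin{lemma}\label{lem:net}
There is $s\le Cm\delta^{-2}\ln(2m/\delta)$ with the following property.
For every $h:\X\to\R$ and every finitely supported $P$ there are points
$z_1,\dots,z_s$ such that each $D\in\CC$ with
$P(|D-h|>3\delta)>\delta^2$ satisfies $|D(z_j)-h(z_j)|>\delta$ for some
$j$.
\end{lemma}

\begin{proof}
Let $s$ be the least integer such that $s\ge8/\delta^2$ and
$(8s/\delta)^m2^{-\delta^2s/2}<1/2$. It obeys the stated bound. Suppose
that no $s$ points work. Draw $2s$ points independently from $P$ and split
them at random into two halves. Since the first half fails, there is
$D\in\CC$ with $P(|D-h|>3\delta)>\delta^2$ and $|D-h|\le\delta$ on that
half. By Chebyshev's inequality, with probability at least $1/2$ we also
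have $|D-h|>3\delta$ at $\delta^2s/2$ or more points of the second half.

Now condition on the $2s$ points, before the split, and apply
Lemma~\ref{lem:experts} to them. In the event just described, there is an
expert for which the set $\{n:|e_n-h(x_n)|>2\delta\}$ has at least
$\delta^2s/2$ elements, all in the second half. The probability of this is
at most $(8s/\delta)^m2^{-\delta^2s/2}<1/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:finite}
For every $N$ there is a set of at most $M:=(2m/\delta)^{Cm}$ experts such
that, for all $x_1,\dots,x_N$ and all $D\in\CC$, one of them satisfies
\[
  \sum_{n=1}^N(e_n-D(x_n))^2\le21\delta^2N .
\]
\end{lemma}

\begin{proof}
Put $B:=m/\delta^2$. If $N\le B$, use Lemma~\ref{lem:experts}. Otherwise
divide the rounds into $B$ non-empty consecutive blocks of length at most
$2N/B$. Fix a choice of the points of Lemma~\ref{lem:net} for every $h$ and
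$P$.

An expert is now specified by a list of fewer than $m$ blocks, each with an
index $j\le s$ and a label $y\in Q$. It keeps a sequence $\sigma$,
initially empty, and always outputs $H_\sigma(x_n)$. At the end of a listed
block it takes the points $z_1,\dots,z_s$ for $h=H_\sigma$ and the
empirical distribution of the objects in that block, and it appends
$(z_j,y)$ to $\sigma$. There are at most $(4Bs/\delta)^m\le M$ such
experts.

Given $D$ and the objects, list a block if
$|H_\sigma(x_n)-D(x_n)|>3\delta$ on more than a fraction $\delta^2$ of its
rounds. By Lemma~\ref{lem:net} we can then choose $j$ and $y$ so that
$\sigma$ remains a $D$-chain. So fewer than $m$ blocks are listed, and they
contribute at most $4m\cdot2N/B=8\delta^2N$ to the sum. The other blocks
contribute at most $(9\delta^2+4\delta^2)N$.
\end{proof}

\subsection*{Proof proper}

Assume (a). Then $m$ is finite for every $\delta$. Let the cell of round
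$n$ record the outputs of the experts of Lemma~\ref{lem:finite}, each
rounded to a nearest point of $Q$. There are at most $(4/\delta)^M$ cells,
whatever $N$ is. By the Cauchy--Schwarz inequality this strategy is
$5\delta$-accurate, since $\sqrt{21}+1/4<5$. This proves (b).

Assume (b). If $\bar v_i$ is the mean of $v_1,\dots,v_i$ and $\bar v_0:=0$,
then
\[
  \sum_{i=1}^t(v_i-\bar v_{i-1})^2-\sum_{i=1}^t(v_i-\bar v_t)^2
  =\sum_{i=1}^t\frac{(v_i-\bar v_{i-1})^2}{i}.
\]
Apply this identity to the labels in each cell. If an averaging algorithm
uses at most $J$ cells in $N$ rounds, we obtain
\begin{equation}\label{eq:average}
  \sum_{n=1}^N\bigl((y_n-\mu_n)^2-(y_n-D(x_n))^2\bigr)
  \le4J(1+\ln N)+4\sum_{n=1}^N|D(x_n)-g(c_n)|
\end{equation}
for every $g$ with values in $[-1,1]$. So for each $j$ there are $N_j$ and
an averaging algorithm with regret at most $N_j/j$ over $N_j$ rounds. For
$j=1,2,\dots$ in turn, run this algorithm $jN_{j+1}$ times, with new cells
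each time. The regret per round of the completed runs tends to zero, and
the unfinished run occupies a vanishing fraction of the rounds. This proves
(c), and (c) obviously implies (a).

\section{Proof of Theorem~\ref{thm:rates}}\label{sec:proof2}

The lower bound in \eqref{eq:rates} follows from Lemma~\ref{lem:lower} and
the trivial inequality $\sN\le\sL$.

For \eqref{eq:exp}, let $P$ be finitely supported. Choose $x_1,\dots,x_N$
whose empirical distribution $P'$ satisfies $P\le\frac{25}{21}P'$. Turn
each expert of Lemma~\ref{lem:finite} into a function by averaging its
outputs over rounds with the same object. This does not increase its
distance to any rule. The span of these functions shows that
$\sW(25\delta^2)\le M$, and it remains to take
$1/\delta:=\lceil5/\sqrt\epsilon\,\rceil$.

The rest of this section proves the upper bound in \eqref{eq:rates}.

\subsection*{A kernel built from the objects}

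Put $m:=\sN(\delta^2/2)$ and $w:=\sW(\delta^2)$, and assume that both are
finite. Choose positive integers $T$ and $B$ with
\begin{equation}\label{eq:TB}
  w\ln(1+T)\le\delta^2T,\qquad m\ln(4BT/\delta)\le\delta^2B .
\end{equation}
We play $N:=BT$ rounds, in $B$ epochs of length $T$, and use the experts of
Lemma~\ref{lem:experts}. By \eqref{eq:TB} there are at most
$\exp(\delta^2B)$ of them. An expert is \emph{alive} after round $n$ if
some $D\in\CC$ satisfies $|e_i-D(x_i)|\le\delta$ for all $i\le n$, and
\emph{dead} otherwise. Some expert always stays alive.

Each expert has a weight, initially $1$. Let $p_e$ be the normalized
weights at the start of epoch $b$. During the epoch we represent round $n$
by the vector
\[
  \phi_n:=(\sqrt{p_e}\,e_n)_e ,
\]
which has norm at most $1$ and is known as soon as $x_n$ is. We predict
\begin{equation}\label{eq:vaw}
  \mu_n:=\phi_n^\top\Bigl(I+\sum_{i\le n}\phi_i\phi_i^\top\Bigr)^{-1}
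  \sum_{i<n}y_i\phi_i ,
\end{equation}
where $i$ ranges over the current epoch. This is the algorithm of Vovk
\cite[Theorem~1]{competitive} and of Azoury and Warmuth \cite{aw}. For
labels in $[-1,1]$, its loss over the epoch is at most
\[
  \min_\theta\Bigl(\sum_n(y_n-\theta^\top\phi_n)^2+\|\theta\|^2\Bigr)
  +\ln\det\Bigl(I+\sum_n\phi_n\phi_n^\top\Bigr).
\]
Write $y^b,e^b\in\R^T$ for the labels and for the outputs of the expert $e$
in epoch $b$. The Gram matrix of the epoch is
$K_b=\sum_ep_e\,e^b(e^b)^\top$. With $Z_b:=(I+K_b)^{-1}$, the bound above
equals
\begin{equation}\label{eq:epoch}
  (y^b)^\top Z_b\,y^b+\ln\det(I+K_b).
\end{equation}

At the end of the epoch we give each expert the score
\begin{equation}\label{eq:score}
  q_{e,b}:=\frac1T(e^b)^\top Z_b\,e^b\in[0,1],
\end{equation}
which measures how badly the kernel fitted it. The weights of the dead
experts are set to $0$, and the other weights are multiplied by
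$1+q_{e,b}/2$. The weights depend on the objects only, so the algorithm is
linear.

\subsection*{Proof proper}

Let $\pi_b$ be the sum of $p_e$ over the experts that are dead at the end
of epoch $b$. Apply the definition of $w$ to the empirical distribution of
the objects in this epoch. It gives a subspace of $\R^T$ of dimension at
most $w$ that is within $2\delta\sqrt T$ of $e^b$ for every expert still
alive. For a dead expert the distance is at most $\sqrt T$. So the matrix
with columns $\sqrt{p_e}\,e^b$ is at squared Frobenius distance at most
$(4\delta^2+\pi_b)T$ from a matrix of rank at most $w$.

It follows that the eigenvalues of $K_b$ other than the $w$ largest sum to
at most $(4\delta^2+\pi_b)T$. No eigenvalue exceeds $T$. Hence, by
\eqref{eq:TB},
\begin{equation}\label{eq:logdet}
  \ln\det(I+K_b)\le w\ln(1+T)+(4\delta^2+\pi_b)T\le(5\delta^2+\pi_b)T .
\end{equation}
Since $\lambda/(1+\lambda)\le\ln(1+\lambda)$ for $\lambda\ge0$, we also
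have
\[
  \sum_ep_eq_{e,b}=\frac1T\tr(Z_bK_b)\le5\delta^2+\pi_b .
\]
In epoch $b$ the total weight is therefore multiplied by at most
\[
  1-\pi_b+\tfrac12(5\delta^2+\pi_b)
  \le\exp\bigl(\tfrac52\delta^2-\tfrac12\pi_b\bigr).
\]

Fix $D\in\CC$, and let $e$ be an expert that is within $\delta$ of $D$ on
all $N$ rounds. It stays alive, so its final weight is at least
$\exp(\frac14\sum_bq_{e,b})$. Comparing this with the total weight gives
\[
  \tfrac14\sum_bq_{e,b}+\tfrac12\sum_b\pi_b
  \le\delta^2B+\tfrac52\delta^2B ,
\]
and so
\begin{equation}\label{eq:sums}
  \sum_bq_{e,b}\le16\delta^2B,\qquad\sum_b\pi_b\le8\delta^2B .
\end{equation}

Regard $y$, $e$ and $D$ as vectors in $\R^N$, and let $Z$ be the
block-diagonal matrix with blocks $Z_b$. By \eqref{eq:epoch},
\eqref{eq:logdet} and \eqref{eq:sums}, our total loss is at most
$y^\top Zy+13\delta^2N$. Since $0\preceq Z\preceq I$, the triangle
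inequality and \eqref{eq:sums} give
\[
  (y^\top Zy)^{1/2}\le\|y-D\|+\|D-e\|+(e^\top Ze)^{1/2}
  \le\|y-D\|+5\delta\sqrt N .
\]
As $\|y-D\|\le2\sqrt N$, the regret is at most
$20\delta N+38\delta^2N\le58\delta N$.

Finally, take $1/\delta:=\lceil58/\epsilon\rceil$. Then
$m\le\sN(c\epsilon^2)$ and $w\le\sW(c\epsilon^2)$. The conditions
\eqref{eq:TB} can be met with $T\le Cw\delta^{-2}\ln(w/\delta)$ and
$B\le Cm\delta^{-2}\ln(mw/\delta)$. This gives
$\sL(\epsilon)\le BT\le CH\ln^2(2H)$.

\section{Proof of Theorem~\ref{thm:kernel}}\label{sec:proof3}

By \eqref{eq:vovk}, (c) implies (a). Throughout this section, closures are
taken in the space $\ell^\infty(\X)$ of bounded functions with the uniform
norm.

\subsection*{Ladders}

Suppose that $A$ learns every rule in $\CC$, and fix $\epsilon>0$. The sets
\[
  G_N:=\{D\in\CC:R_N(A,D)\le\epsilon^2N/8\},\qquad N=1,2,\dots,
\]
cover $\CC$. To prove (b), we show that each of them is $\epsilon$-stable.

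Suppose that $G_N$ has arbitrarily long $\epsilon$-ladders. Colour each
pair $i<j$ by the values $g_i(x_j)$ and $g_j(x_i)$, rounded to within
$\epsilon/8$. Ramsey's theorem gives a ladder of length $2^{N+1}-1$ and
numbers $a,b\in[-1,1]$ such that $g_i(x_j)$ is within $\epsilon/8$ of $a$
for $i<j$, and of $b$ for $i>j$. In particular, $|a-b|>3\epsilon/4$.

Reality now runs a binary search. She presents $x_j$, where $j$ is the
middle one of the remaining indices, and chooses whichever of $a$ and $b$
is farther from the prediction. She keeps the indices $i<j$ if she chose
$a$, and the indices $i>j$ otherwise. After $N$ rounds one index $i$
remains. On every round $A$ has lost more than $9\epsilon^2/64$, and $g_i$
at most $\epsilon^2/64$. This contradicts $g_i\in G_N$.

It remains to deduce (c) from (b). We need two properties of stable sets.

\begin{lemma}\label{lem:span}
The closed linear span of a $\sigma$-stable set is $\sigma$-stable.
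\end{lemma}

\begin{proof}
If $G$ is $\epsilon$-stable and $G'$ is $\epsilon'$-stable, then $G+G'$ is
$(\epsilon+\epsilon')$-stable. Indeed, each pair of indices in a ladder for
the sum satisfies the ladder inequality for one of the two summands, and
Ramsey's theorem applies. So $\sigma$-stability is preserved by sums. It is
clearly preserved by scalar multiples, subsets and countable unions. Hence
the rational span of a $\sigma$-stable set is $\sigma$-stable. For any
$\epsilon>0$, the closed span is contained in the sum of the rational span
and the ball of radius $\epsilon/4$, and this ball is $\epsilon/2$-stable.
\end{proof}

\begin{lemma}\label{lem:ptak}
Let $G$ be bounded and $\epsilon$-stable, let $S\subseteq\X$ be non-empty,
and let $f$ be a bounded function. Suppose that on each finite subset of
$S$ some member of $G$ is within $\epsilon$ of $f$. Then some average of
finitely many members of $G$ is within $4\epsilon$ of $f$ on all of $S$.
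\end{lemma}

\begin{proof}
We choose functions and points in steps $k=1,2,\dots$. At step $k$, choose
$g_k\in G$ within $\epsilon$ of $f$ at all points chosen so far, and put
\[
  B_k:=\{x\in S:|g_k(x)-f(x)|>3\epsilon\}.
\]
Then, for every set of indices $I$ with $\max I=k$ and
$\bigcap_{i\in I}B_i\ne\emptyset$, choose a point $z_I$ in this
intersection.

Suppose that $B_{k_1},\dots,B_{k_r}$ have a common point, where
$k_1<\dots<k_r$. Put $x_j:=z_{\{k_1,\dots,k_j\}}$. For $i<j$ we have
\[
  |g_{k_i}(x_j)-f(x_j)|>3\epsilon,\qquad|g_{k_j}(x_i)-f(x_i)|\le\epsilon .
\]
So the indices $j$ for which $f(x_j)$ lies in a given interval of length
$\epsilon$ form an $\epsilon$-ladder. As $f$ is bounded, $r$ is bounded by
a constant. Thus every point of $S$ lies in a bounded number of the sets
$B_k$, and the average of $g_1,\dots,g_k$ is within $3\epsilon+O(1/k)$ of
$f$, uniformly on $S$.
\end{proof}

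\subsection*{Sparse spanning sets}

Call $\Gamma\subseteq\ell^\infty(\X)$ \emph{sparse} if, for every
$\epsilon>0$, it is a countable union of sets $\Gamma'$ satisfying
\[
  \sup_{x\in\X}\#\{\gamma\in\Gamma':|\gamma(x)|>\epsilon\}<\infty .
\]
By inserting empty sets, we can always number these pieces so that the
supremum for the $k$th piece is at most $k$.

\begin{lemma}\label{lem:sparse}
Every $\sigma$-stable closed subspace $E$ of $\ell^\infty(\X)$ is the
closed linear span of a sparse set.
\end{lemma}

\begin{proof}
We use induction on the least cardinality $\kappa$ of a dense subset of
$E$. Countable sets are sparse, so let $\kappa$ be uncountable. Fix a
countable family $\GG$ of bounded subsets of $E$ such that, for each
$\epsilon>0$, the $\epsilon$-stable members of $\GG$ cover $E$.

Let $S\subseteq\X$, and let $V\subseteq E$ be a vector space over the
rationals. Call the pair $(S,V)$ \emph{saturated} if the following hold.
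\begin{enumerate}
\item[(i)] For all $f_1,\dots,f_r\in V$, the vectors
$(f_1(x),\dots,f_r(x))$ with $x\in S$ are dense among those with $x\in\X$.
\item[(ii)] For all $G\in\GG$ and $x_1,\dots,x_r\in S$, the vectors
$(g(x_1),\dots,g(x_r))$ with $g\in G\cap V$ are dense among those with
$g\in G$.
\end{enumerate}
Condition (i) then holds also for $f_1,\dots,f_r\in\overline V$. Each
requirement involves finitely many elements and can be met by adding
countably many. Hence any pair of sets of size at most an infinite cardinal
$\lambda$ is contained in a saturated pair of size at most $\lambda$. Also,
the union of a chain of saturated pairs is saturated.

Let $\{f_\alpha:\alpha<\kappa\}$ be dense in $E$. Starting from
$(S_0,V_0):=(\emptyset,\{0\})$, build an increasing chain of saturated
pairs $(S_\alpha,V_\alpha)$, $0<\alpha\le\kappa$. We take unions at limit
ordinals, put $f_\alpha$ into $V_{\alpha+1}$, and keep the sizes of
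$S_\alpha$ and $V_\alpha$ at most $|\alpha|+\aleph_0$.

We claim that every $f\in E$ agrees on $S_\alpha$ with a member of
$\overline{V_\alpha}$. This is trivial for $\alpha=0$. For $\alpha>0$,
restriction to $S_\alpha$ is an isometry on $\overline{V_\alpha}$ by (i),
so its range is closed in $\ell^\infty(S_\alpha)$. Given $\epsilon>0$,
choose an $\epsilon$-stable $G\in\GG$ containing $f$. By (ii),
Lemma~\ref{lem:ptak} applies to $G\cap V_\alpha$. It shows that the
restriction of $f$ is within $4\epsilon$ of that range, and the claim
follows.

For $\alpha<\kappa$ define
\[
  E_\alpha:=\{f\in\overline{V_{\alpha+1}}:f=0\text{ on }S_\alpha\}.
\]
By the claim, $\overline{V_{\alpha+1}}=\overline{V_\alpha}+E_\alpha$. By
transfinite induction, $E=\overline{V_\kappa}$ is the closed span of the
spaces $E_\alpha$. Each $E_\alpha$ is $\sigma$-stable and has a dense
subset of cardinality less than $\kappa$, so it is the closed span of a
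sparse set $\Gamma_\alpha$. It remains to show that
$\Gamma:=\bigcup_\alpha\Gamma_\alpha$ is sparse.

Fix $\epsilon>0$. Write $\Gamma_\alpha=\bigcup_k\Gamma_{\alpha,k}$, where
at each point at most $k$ members of $\Gamma_{\alpha,k}$ exceed $\epsilon$
in absolute value. Let $G\in\GG$ have no $\epsilon$-ladder longer than
$\ell$. Suppose that $\alpha_1<\dots<\alpha_r$, and that functions
$\gamma_i\in G\cap\Gamma_{\alpha_i}$ satisfy $|\gamma_i(x)|>\epsilon$ at
one and the same point $x$.

The functions $\gamma_1,\dots,\gamma_j$ lie in
$\overline{V_{\alpha_j+1}}$. So by (i) there is $x_j\in S_{\alpha_j+1}$
with $|\gamma_i(x_j)|>\epsilon$ for all $i\le j$. For $i>j$ we have
$\gamma_i(x_j)=0$, because $x_j\in S_{\alpha_i}$. This is an
$\epsilon$-ladder in $G$, and so $r\le\ell$.

Consequently, at each point at most $k\ell$ members of
$G\cap\bigcup_\alpha\Gamma_{\alpha,k}$ exceed $\epsilon$ in absolute value.
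As $k$ and the $\epsilon$-stable $G\in\GG$ vary, these countably many sets
cover $\Gamma$.
\end{proof}

\subsection*{Proof proper}

Let $\CC$ be $\sigma$-stable. By Lemmas~\ref{lem:span}
and~\ref{lem:sparse}, it lies in the closed span of a sparse set $\Gamma$.
Scaling functions down preserves sparsity, so we may assume that
$\|\gamma\|_\infty\le1$ for all $\gamma\in\Gamma$. Consider the features
\begin{equation}\label{eq:features}
  x\mapsto\one[\pm\gamma(x)>q],\qquad
  \gamma\in\Gamma,\quad q>0\text{ rational}.
\end{equation}
By sparsity, they can be arranged in families $I_1,I_2,\dots$ so that at
each point at most $k$ members of $I_k$ are non-zero. Let $\Phi(x)$ be the
vector with coordinates $2^{-k}\phi(x)$, for $k\ge1$ and $\phi\in I_k$.
Then $\|\Phi(x)\|^2\le\sum_kk4^{-k}<1$. Let $\FF$ be the RKHS of the kernel
\begin{equation}\label{eq:kernel}
  \kk(x,x'):=\exp\bigl(\langle\Phi(x),\Phi(x')\rangle-1\bigr).
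\end{equation}
We have $\cc_\FF\le1$. This kernel has the feature mapping
$e^{-1/2}\bigoplus_{j\ge0}\Phi^{\otimes j}/\sqrt{j!}$, so $\FF$ contains
every polynomial in finitely many coordinates of $\Phi$.

Each $\gamma\in\Gamma$ is within $1/r$ of
\[
  \frac1r\sum_{j=1}^r\bigl(\one[\gamma>j/r]-\one[-\gamma>j/r]\bigr).
\]
So every $D\in\CC$ is a uniform limit of finite linear combinations of
features, which proves (c). If $D$ takes finitely many values, approximate
it to within less than half the smallest gap between them. Then $D(x)$ is
determined by finitely many binary features. It is therefore a polynomial
in them, and $D\in\FF$.

\subsection*{Proof of Corollary~\ref{cor:compact}}

Assume (a). The argument above gives a sparse set $\Gamma$ in the unit ball
of $C(\X)$ whose closed span is $C(\X)$. Define $\Phi$ as before, but with
the continuous features $\max(\pm\gamma-q,0)$ in place of
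\eqref{eq:features}. Then $\Phi$ is bounded and has continuous coordinates,
so it is weakly continuous. It is injective because $\Gamma$ separates
points. As $\X$ is compact, (c) follows.

Assume (c). A weakly compact set is bounded, so there is a weakly
continuous injection $\Phi$ of $\X$ into the unit ball of a Hilbert space.
The RKHS of \eqref{eq:kernel} contains the polynomials in the coordinates
of $\Phi$. By the Stone--Weierstrass theorem it is universal, which is (b).
Finally, (b) implies (a) by \eqref{eq:vovk}.

\section{Proof of Theorem~\ref{thm:stone}}\label{sec:proof4}

Let $A$ be universally consistent, with predictions truncated to $[-1,1]$.
Define experts as in Lemma~\ref{lem:experts}, but allow all finite lists of
rounds with rational labels in $[-1,1]$. There are countably many such
experts; fix an enumeration.

For $2^k\le n<2^{k+1}$, let the cell of round $n$ record $k$ and the
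outputs of the first $j$ experts, rounded to multiples of $1/j$. Here
$j=j(k)$ is the largest integer with $(2j+1)^j\le k+3$. Then
$j(k)\to\infty$, and $O(\ln^2N)$ cells are used in $N$ rounds.

Suppose that the objects stay in a compact set. Let $D$ be a continuous
rule and let $\delta>0$. The procedure in the proof of
Lemma~\ref{lem:experts} lists only finitely many rounds, because $A$ would
violate \eqref{eq:uc} on an infinite $D$-chain. So some expert is within
$\delta$ of $D(x_n)$ for all $n$. From some round on, the cell therefore
determines $D(x_n)$ to within $2\delta$. By \eqref{eq:average}, the upper
limit in \eqref{eq:uc} for the averaging algorithm is at most $8\delta$.
Since $\delta$ is arbitrary, the theorem follows.

\section{The algorithm}\label{sec:algorithm}

For reference, we collect the steps of the linear algorithm that achieves
\eqref{eq:rates}. Its parameters are $\delta$, integers $T$ and $B$
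satisfying \eqref{eq:TB}, and the experts of Lemma~\ref{lem:experts} for
$N=BT$.
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>Give every expert weight $1$.\\
\>FOR $b=1,\dots,B$:\\
\>\>Normalize the weights to obtain $(p_e)$.\\
\>\>FOR $n=(b-1)T+1,\dots,bT$:\\
\>\>\>Receive $x_n$ and form $\phi_n=(\sqrt{p_e}\,e_n)_e$.\\
\>\>\>Output the prediction \eqref{eq:vaw} and receive $y_n$.\\
\>\>END FOR.\\
\>\>Set the weights of the dead experts to $0$.\\
\>\>Multiply the other weights by $1+q_{e,b}/2$, using \eqref{eq:score}.\\
\>END FOR.
\end{tabbing}

\end{document}
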